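# The Interpolation Threshold of an Attention Head

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many random examples a softmax attention head can fit with arbitrarily small cross-entropy. An example consists of a query, $k$ keys that each carry one of $m$ symbols, and a random target symbol. As the dimension $d$ and then $k$ grow, each of the $d^2$ query–key weights stores
$$\tfrac12\log_2\log k+\log_2\log\log k+c_m+o(1)$$
bits, with an explicit constant $c_m$. The upper bound holds for Gaussian keys and generalizes Cover's counting formula. The lower bound holds for general entry distributions. Its proof treats the keys as random augmentations of the query and replaces each context by a Gaussian surrogate, using Lindeberg's method for dependent blocks.

## 1 Introduction

A linear classifier with $N$ weights can fit about $2N$ random labels, and no more [4, 5]. We ask for the corresponding number for an attention head.

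Existing results leave a wide gap. Algebraic constructions fit a number of examples per head that is at most linear in the dimension $d$ [11, 16]. Sharp thresholds have recently been obtained for linear associative memories [2, 6]. There each query has a single correct output, the constraints are convex, and each weight stores a bounded number of bits. A head, however, succeeds if it attends to *any* token that carries the right answer, and this choice makes the problem non-convex. Counting all pairwise comparisons between tokens, as in multiple-instance learning [15], bounds the capacity by $O(\log k)$ bits per weight for context length $k$. For a related model, the tempotron, Rubin, Monasson and Sompolinsky [14] predicted growth like $\frac12\log_2\log k$ by a non-rigorous argument, and fitted an additive constant numerically.

We determine the capacity of a head up to an additive $o(1)$. The starting point is an idea of Huang, Orbanz and Austern [7]. They group the dependent, augmented copies of one observation into a block, and replace the blocks one at a time by surrogates with the same two moments. An attention context is such a block, since a key $U$ transforms the query $X$ into the feature $XU^\top$.

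### 1.1 A non-technical overview

Informally, the weights of a head are divided into cells by the surfaces on which its prediction changes. An example contributes one hyperplane to a linear classifier. It contributes the equivalent of
$$\lambda\approx(1-1/m)\sqrt{2\pi\log k}$$
hyperplanes to a head. With $n=\alpha d^2$ examples there are about $(e\alpha\lambda)^{d^2}$ cells, and there are $m^n$ target vectors. We prove that the threshold lies where these two numbers meet.

**Findings.**

**1) Capacity per weight is unbounded.** Longer contexts let a head store more at a fixed number of weights.

**2) The gain is doubly logarithmic.** It is exponentially smaller than the count of pairwise comparisons allows, because a comparison matters only when both tokens lead the context.

**3) Two moments suffice to attain it.** The same load is achievable for Gaussian, binary and other inputs.

**Structure of the article.** Section 2 introduces the model and Section 3 states the main theorem. Sections 4 and 5 give the results behind its upper and lower bounds. The proofs are in the appendices.

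## 2 Definitions

**Data.** Fix $m\ge2$ and a multiple $k$ of $m$. Token $j\le k$ carries a symbol $c(j)\in[m]$, and each symbol occurs $k/m$ times. Example $i\le n$ consists of a query $X_i\in\mathbb R^d$, keys $U_{i1},\dots,U_{ik}\in\mathbb R^d$ and a uniform target $y_i\in[m]$. All entries and targets are independent. The query entries share one law and the key entries another. Both laws are fixed and have mean 0, variance 1 and finite moments of all orders.

**Interpolation.** A matrix $W\in\mathbb R^{d\times d}$ gives scores $s_{ij}=X_i^\top WU_{ij}$ and loss
$$\mathcal L(W)=-\sum_{i\le n}\log\frac{\sum_{j:c(j)=y_i}e^{s_{ij}}}{\sum_{j\le k}e^{s_{ij}}}.$$
The head *interpolates* if $\inf_W\mathcal L(W)=0$. Call token $j$ *good* for example $i$ if $c(j)=y_i$, and *bad* otherwise. The margin of the example is
$$M_i=\max_{j\text{ good}}s_{ij}-\max_{j\text{ bad}}s_{ij}.$$
Interpolation is equivalent to the existence of a *solution*, that is, weights with all $M_i>0$. Indeed, scaling up a solution sends the loss to zero, while one non-positive margin forces $\mathcal L\ge\log(1+1/k)$.

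**Blocks and surrogates.** We have $s_{ij}=\langle W,X_iU_{ij}^\top\rangle$. The blocks $(X_iU_{ij}^\top)_{j\le k}$ are independent across $i$. The features within a block are dependent, centered and have identity covariance. The *surrogate model* in dimension $N$ therefore uses scores $\langle w,Z_{ij}\rangle$, with independent $Z_{ij}\sim\mathcal N(0,I_N)$.

**The critical load.** For $0\le a<k$, let $p_a$ be the probability that an $\mathcal N(0,\frac1{a+1})$ variable exceeds $k-a-1$ independent standard normals. Put
$$\lambda=\tfrac12(1-1/m)k^2p_1.$$
Lemma 7 shows that $\lambda\sim(1-1/m)\sqrt{2\pi\log k}$. For large $k$, define $\alpha_*$ as the larger root of
$$m^{\alpha}=e\,\alpha\,\lambda. \tag{1}$$

**Conventions.** We write $\theta=\sqrt{2\log k}$. The standard normal density, distribution function and upper tail are $\varphi$, $\Phi$ and $\bar\Phi$. Constants $c,C>0$ may depend on $m$ and the entry laws, but not on $k$.

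## 3 Theoretical results

**Theorem 1** (Main result). *For every $\varepsilon>0$ there is $k_0$ such that the following holds for each fixed $k\ge k_0$, as $d\to\infty$.*

*(i) If $n\le(\alpha_*-\varepsilon)d^2$, the head interpolates with probability tending to one.*

*(ii) If $n\ge(\alpha_*+\varepsilon)d^2$ and the keys are Gaussian, it interpolates with probability tending to zero.*

Each target carries $\log_2m$ bits. Solving (1) gives the capacity.

**Corollary 2** (Bits per weight). *As $k\to\infty$,*
$$\alpha_*\log_2m=\tfrac12\log_2\log k+\log_2\log\log k+c_m+o(1),\qquad c_m=\log_2\frac{e(1-1/m)\sqrt{\pi/2}}{\log m}.$$
*In particular, $c_2\approx1.297$.*

**Remark 1** (Scope of the theorem).
*(i) Order of limits.* The theorem confines the transition to a window whose width vanishes as $k\to\infty$. It does not identify a threshold at fixed $k$, and the error terms decay slowly.
*(ii) Distributions.* Part (ii) holds for arbitrary queries that are independent of the keys and targets. We do not prove it for non-Gaussian keys.
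*(iii) Balanced contexts.* Balance ensures that the target occurs in its context. With independent symbols and fixed $k$, some contexts would omit it.
*(iv) Meaning of fit.* The result concerns the existence of weights with vanishing loss. It does not address training algorithms, or the accuracy of a soft vote at positive loss.

## 4 Counting the targets a head can fit

The upper bound applies to any linear parameterization of the queries. Write $[z^r]$ for the coefficient of $z^r$.

**Proposition 3** (Counting bound). *Let $d\ge k$ and let the keys be Gaussian. Fix linear maps $A_i:\mathbb R^N\to\mathbb R^d$, and use scores $\langle A_iw,U_{ij}\rangle$. The number $\mathsf D$ of target vectors that admit a solution satisfies*
$$\mathbb E\,\mathsf D\le2\sum_{r=0}^{N-1}[z^r]\Big(1+\lambda z+\sum_{a=2}^{k-1}(a+1)\binom k{a+1}p_az^a\Big)^n.$$

For $k=m=2$ we have $\lambda=1$, and the right side is Cover's count $2\sum_{r<N}\binom nr$.

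## 5 Surrogates and exact interpolation

The lower bound has three ingredients. The first is that the count is sharp for the surrogates.

**Proposition 4** (Surrogate capacity). *For $\varepsilon>0$ and all sufficiently large $k$, there is $\kappa_0>0$ with the following property. If $N$ is large and $n\le(\alpha_*-\varepsilon)N$, then with probability at least $1/2$ some unit vector has all margins at least $\kappa_0$ in the surrogate model.*

The second compares the two models. Use only the first $d'\le d$ key coordinates, and let $\nu$ be a probability measure on
$$\mathcal W=\{W\in\mathbb R^{d\times d'}:\|W\|_F=1,\ \|W\|_{op}\le d^{-1/4}\}.$$
Define
$$F=\log\int\exp\Big(-\beta\sum_{i\le n}(\kappa-M_i(W))_+^2\Big)\,d\nu(W). \tag{2}$$
Let $F^Z$ be the same statistic of the surrogates in dimension $dd'$.

**Proposition 5** (Block universality). *Fix $k,\kappa,\beta$. As $d\to\infty$, both $F$ and $F^Z$ have variance $O(n)$, and $\mathbb EF-\mathbb EF^Z=o(n)$.*

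This comparison yields only approximate solutions. The third ingredient makes them exact, using a few unused key coordinates.

**Lemma 6** (Correction). *Let deterministic queries $X_i\in\mathbb R^{d_0}$ satisfy*
$$\tfrac34d_0\le\|X_i\|^2\le2d_0,\qquad\sum_{i'\le n}\langle X_i,X_{i'}\rangle^4\le Cnd_0^2\qquad\text{for all }i. \tag{3}$$
*Let the keys have dimension $D\to\infty$, with $d_0=O(D)$ and $n=O(d_0D)$. Fix $k,\kappa,\eta$. Suppose deterministic initial scores satisfy $\sum_i(\kappa-M_i)_+^2\le\eta d_0D$. Then, with probability at least*
$$1-C\eta\Big(1+\frac{Bn}{d_0D\kappa^2}\Big)-o(1),$$
*there is $W$ with $\|W\|_F\le1$ such that adding $X_i^\top WU_{ij}$ to the scores makes every margin at least $\kappa/4$. One can take $B=k$ in general, and $B=\log^4k$ for Gaussian keys.*

**Remark 2** (Related work).
(i) The picture of small, nearly independent clusters of solutions is due to [14], for the tempotron. Second moment arguments for perceptrons appear in [1], among others. Counting cells by their lowest vertices is classical [12]. To obtain the constant, we apply the second moment method to neighborhoods much larger than a cell, and count lowest vertices within them.
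(ii) Proposition 5 follows the replacement scheme of [7]. The moment terms in their general bound grow with the dimension, so we estimate each replacement differently, by the polynomial approximation used in [13]. Lindeberg's method also underlies the threshold for ellipsoid fitting in [10].
(iii) Lemma 6 adapts the staged use of fresh coordinates from Kim and Roche [8].

## References

[1] B. Aubin, W. Perkins and L. Zdeborová. Storage capacity in symmetric binary perceptrons. *J. Phys. A* 52, 2019.

[2] N. Barnfield, J. Kim, E. Nichani, J. D. Lee and Y. M. Lu. Sharp capacity thresholds in linear associative memory: from top-1 retrieval to tail-average learning. arXiv:2605.05189, 2026.

[3] S. Boucheron, G. Lugosi and P. Massart. *Concentration Inequalities.* Oxford University Press, 2013.

[4] T. M. Cover. Geometrical and statistical properties of systems of linear inequalities with applications in pattern recognition. *IEEE Trans. Electron. Comput.* 14, 1965.

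[5] E. Gardner. The space of interactions in neural network models. *J. Phys. A* 21, 1988.

[6] A. Giorlandino, S. Goldt and A. Maillard. Factual recall in linear associative memories: sharp asymptotics and mechanistic insights. arXiv:2605.10795, 2026.

[7] K. H. Huang, P. Orbanz and M. Austern. Gaussian and non-Gaussian universality of data augmentation. arXiv:2202.09134.

[8] J. H. Kim and J. R. Roche. Covering cubes by random half cubes, with applications to binary neural networks. *J. Comput. System Sci.* 56, 1998.

[9] G. Kindler and R. O'Donnell. Gaussian noise sensitivity and Fourier tails. *CCC*, 2012.

[10] F. Koehler and Y. Sohn. Universality and sharp thresholds for ellipsoid fitting. arXiv:2608.27372, 2026.

[11] S. Mahdavi, R. Liao and C. Thrampoulidis. Memorization capacity of multi-head attention in transformers. *ICLR*, 2024.

[12] J. Matoušek. *Lectures on Discrete Geometry.* Springer, 2002.

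[13] A. Montanari and B. Saeed. Universality of empirical risk minimization. *COLT*, 2022.

[14] R. Rubin, R. Monasson and H. Sompolinsky. Theory of spike timing based neural classifiers. *Phys. Rev. Lett.* 105, 2010.

[15] S. Sabato and N. Tishby. Multi-instance learning with any hypothesis class. *JMLR* 13, 2012.

[16] D. A. Tarzanagh, Y. Li, C. Thrampoulidis and S. Oymak. Transformers as support vector machines. arXiv:2308.16898, 2023.

# Appendices

**Appendix A** collects estimates for Gaussian extremes. **Appendix B** derives Theorem 1 and Corollary 2 from the results of Sections 4 and 5. **Appendices C and D** prove those results.

We use Gaussian concentration, the Efron–Stein inequality and Rosenthal's inequality in their standard forms [3]. Tokens are exchangeable, so in the proof of the lower bound we may take every $y_i=1$.

## A Auxiliary results

Let $S_1>\dots>S_k$ be the order statistics of $k$ independent standard normals. Let $\varrho=\varphi/\bar\Phi$, and let $\zeta$ denote a standard normal variable.

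**Lemma 7.** *The following hold for large $k$.*

*(i) For $1\le a<k$,*
$$(a+1)\binom k{a+1}\int\varphi^{a+1}\Phi^{k-a-1}=\mathbb E\varrho(S_{a+1})^a\le2\theta^a.$$
*Moreover, $\mathbb E\varrho(S_2)^2\le2\theta^2$ and $\mathbb E\varrho(S_2)\sim\theta$. Consequently $(a+1)\binom k{a+1}p_a\le(C\theta)^a$ and $\lambda\sim(1-1/m)\sqrt\pi\,\theta$.*

*(ii) The density of $S_1-S_2$ is at most $2\theta$.*

*(iii) If $1/k\le t\le1/\theta$ and $\xi=t(1+|\zeta|)$, then for $l=1,2$,*
$$k^3\int\varphi(s)^{3-l}\Phi(s)^{k-3}\,\mathbb E\big(\Phi(s)-\Phi(s-\xi)\big)^l\,ds\le C\theta^2t^l.$$

*(iv) Let $w,w'$ be unit vectors at angle $b$, and let $Z$ be a standard Gaussian vector. For $x\ge0$,*
$$\mathbb P(\langle Z,w\rangle>x,\ \langle Z,w'\rangle>x)\le\bar\Phi(x)e^{-x^2b^2/8}.$$
*In one surrogate example, the top tokens at $w$ and $w'$ carry different symbols with probability at least $c\min(\theta b,1)$.*

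*Proof.* (i) The identity follows from the density of $S_{a+1}$. Jensen's inequality for the moment generating function gives $\varrho(s)=\mathbb E[\zeta\mid\zeta>s]\le\sqrt{2\log(1/\bar\Phi(s))}$. Hence
$$\varrho^2\le\theta^2\max\{1,(k\bar\Phi)^{-1}\}.$$
Both moment bounds now follow from $\mathbb E(k\bar\Phi(S_{a+1}))^{-a}=k^{-a}\binom ka\le1$. Since $\varrho(S_2)/\theta\to1$ in probability, its mean also tends to 1. For the last claims, use
$$p_a=\sqrt{a+1}\,(2\pi)^{a/2}\int\varphi^{a+1}\Phi^{k-a-1}.$$

(ii) The density at $x\ge0$ is $k(k-1)\int\varphi(s+x)\varphi(s)\Phi(s)^{k-2}ds$. Apply $\varphi(s+x)\varphi(s)\le\varphi(s+x/2)^2$ and $\Phi(s)\le\Phi(s+x/2)$, and then (i).

(iii) We have $\Phi(s)-\Phi(s-\xi)\le\xi\varphi(s)e^{s_+\xi}$. For $s\le4\theta$, the $l$-th moment of this quantity is at most $Ct^l\varphi(s)^l$, and (i) applies with $a=2$. The range $s>4\theta$ contributes at most $k^3\bar\Phi(4\theta)\le k^{-13}$.

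(iv) Adding the two inequalities bounds the probability by $\bar\Phi(x/\cos(b/2))$. The first claim follows because $\bar\Phi(x)e^{x^2/2}$ decreases.

Choose $x$ with $k\bar\Phi(x)=2$, so that $x\sim\theta$. The top tokens coincide with probability at most $2e^{-2}+2e^{-x^2b^2/8}$. This is below $1/2$ for $b\ge C/\theta$. The probability that they differ is subadditive in the angle, by subdividing an arc as in [9]. It is therefore at least $c\min(\theta b,1)$. By symmetry, distinct top tokens have different symbols with conditional probability at least $1/2$. ∎

## B Proof of the main result

### B.1 Proof overview

The upper bound evaluates Proposition 3 at a suitable $z$. For the lower bound, we set aside a fraction $\alpha_*^{-2}$ of the key coordinates, which changes the load by $o(1)$. Propositions 4 and 5 give an approximate solution on the remaining coordinates. Lemma 6 corrects it on those set aside.

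### B.2 Proof of Theorem 1 and Corollary 2

Equation (1) and Lemma 7(i) give $\alpha_*\sim\log\log k/(2\log m)$. Substituting this into $\alpha_*\log_2m=\log_2(e\alpha_*\lambda)$ proves Corollary 2.

Removing examples preserves interpolation. It thus suffices to treat the extreme value of $n$ in each part of the theorem.

*Part (ii).* Condition on the queries, and put $N=d^2$ and $\alpha=n/N$. For $z\le1$, the sum of coefficients in Proposition 3 is at most $z^{-N}$ times the value of the polynomial at $z$. Take $z=1/(\alpha\lambda)$. Lemma 7(i) gives
$$\mathbb P(\text{interpolation})=m^{-n}\mathbb E\,\mathsf D\le2m^{-n}(\alpha\lambda)^N\Big(1+\frac1\alpha+\frac C{\alpha^2}\Big)^n\le2\big(m^{-\alpha}e\alpha\lambda\,e^{C/\alpha}\big)^N.$$
At $\alpha=\alpha_*+\varepsilon$, the base equals $m^{-\varepsilon}(1+\varepsilon/\alpha_*)e^{C/\alpha}$. This is below 1 for large $k$.

*Part (i).* Put $D=\lfloor d/\alpha_*^2\rfloor$, $d'=d-D$ and $N=dd'$. For large $k$ we have $n\le(\alpha_*-\varepsilon/2)N$. Take $\kappa=\kappa_0$ from Proposition 4, and let $\beta\ge1$. Below, $C_k$ may depend on $k$ but not on $\beta$.

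With probability at least $1/2-o(1)$, the surrogates have a unit solution with margin $\kappa$, and the matrix with rows $Z_{ij}$ has operator norm at most $C\sqrt{nk}$. Within distance $\beta^{-1/2}$ of this solution,
$$\sum_i(\kappa-M_i)_+^2\le Cnk/\beta.$$
This cap has uniform measure at least $(c\beta^{-1/2})^N$. If the integral in (2) is taken over the whole sphere, its logarithm is therefore at least $-C_kN(1+\log\beta)$.

Let $\nu$ be the uniform measure conditioned on $\mathcal W$. A uniform unit matrix has operator norm $O(d^{-1/2})$ with high probability, so the complement of $\mathcal W$ has measure $o(1)$. By rotation invariance of the surrogates, its expected share of the integral is also $o(1)$. Thus $F^Z\ge-C_kN(1+\log\beta)$ with probability at least $1/2-o(1)$.

Proposition 5 and Chebyshev's inequality give the same bound for $F$, with a larger constant, with probability $1-o(1)$. On that event, some $W\in\mathcal W$ satisfies
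$$\sum_i(\kappa-M_i(W))_+^2\le C_kN(1+\log\beta)/\beta.$$

The queries satisfy (3), with $d_0=d$, with probability $1-o(1)$. To see this, apply Rosenthal's inequality of a high fixed order to $\|X_i\|^2$, and then, conditionally on $X_i$, to the terms with $i'\ne i$. Take a union bound over $i$. The term $i'=i$ is at most $16d^4\le16nd^2$.

The last $D$ key coordinates are independent of everything used so far. By Lemma 6, interpolation fails with probability at most $C_k(1+\log\beta)/\beta+o(1)$. Let $d\to\infty$ and then $\beta\to\infty$. ∎

## C Proof for Section 4

*Proof of Proposition 3.* Solutions are defined by strict inequalities, so $\mathsf D$ is lower semicontinuous in $(A_i)$. By Fatou's lemma, we may add independent Gaussian noise of arbitrarily small variance to every entry of every $A_i$. For each $r\le N$, also draw an independent standard Gaussian $\omega_r\in\mathbb R^{r-1}$.

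*Step 1: A certificate for each target vector.* Suppose $y$ admits a solution. Let $\mathcal R_y$ be the closed cone on which all its margins are non-negative. Let $r$ be the least index such that $\mathcal R_y$ contains a nonzero vector supported on the first $r$ coordinates. For some $\sigma=\pm1$, the section
$$\mathcal R_y\cap\{w_r=\sigma,\ w_{r+1}=\dots=w_N=0\}$$
is nonempty. It is compact, by minimality of $r$. Let $w^*$ minimize the linear functional $\omega_r$ on it. Let $\tau_i$ be a best good token at $w^*$, so that $\tau_i$ has the top score in example $i$.

The constraints $s_{i\tau_i}\ge s_{ij}$, for bad $j$, define a polytope inside the section, and $w^*$ is optimal there as well. By linear programming duality and Carathéodory's theorem, $\omega_r$ is a positive combination of linearly independent normals of tight constraints. Almost surely $r-1$ normals are needed. Let $J_i$ consist of $\tau_i$ and the bad tokens of example $i$ that appear in these constraints. Then
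$$\sum_i(|J_i|-1)=r-1,$$
and the ties within the sets $J_i$, together with $\sigma$, determine $w^*$.

*Step 2: Multiplicity.* The tokens $\tau_i$ determine $y$. Fix $r$, $\sigma$, all $J_i$, and the $\tau_i$ with $|J_i|\ge3$. If $|J_i|=2$, exchanging its two tokens only reverses one normal. Positivity of the coefficients therefore determines all remaining $\tau_i$. Also, a set with $|J_i|=2$ must carry two different symbols. There are $\frac12(1-1/m)k^2$ such pairs.

*Step 3: Probability.* Fix $r,\sigma$ and the $J_i$. Condition on the maps $A_i$ and on the differences of the keys within each $J_i$. This determines the candidate $w^*$.

Almost surely $A_iw^*\ne0$. Indeed, $w^*$ depends on $A_i$ only through its pairings with at most $k-1<d$ key differences, and $A_i$ has independent noise in a direction orthogonal to them.

The mean of the keys in $J_i$ is independent of their differences, and so are the keys outside $J_i$. Hence $J_i$ has the top score at $w^*$ with conditional probability $p_{|J_i|-1}$, independently over $i$. Sum over all certificates, using $kp_0=1$ and the definition of $\lambda$. ∎

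## D Proofs for Section 5

### D.1 A second moment estimate

In this subsection, write $\alpha=\alpha_*$. We use surrogates in $\mathbb R^{N+1}$, with $n=(\alpha-\varepsilon')N$ and $\varepsilon'\in[\varepsilon/2,2\varepsilon]$. The symbol $o(1)$ refers to $k\to\infty$, with $N$ sufficiently large given $k$. Define
$$\kappa=\frac{\alpha^{-2}}\theta,\qquad r=\frac{\alpha^{-1}}\theta,\qquad a=\frac{\alpha^{-3/4}}\theta,\qquad g=\frac{\alpha^{-1/2}}\theta,\qquad b=\frac\alpha\theta,\qquad\delta=e^{-\alpha^{5/4}}.$$
Since $\alpha\asymp\log\log k$, the number $\delta$ is smaller than every fixed power of $1/\log k$.

**Lemma 8.** *With probability at least $\frac13e^{-C\delta n}$, some unit vector has all margins at least $\kappa/2$.*

*Proof.* Define $h$ by $k\bar\Phi(h)=\alpha$. Then $h\sim\theta$ and $k\bar\Phi(h+2/\theta)\ge c\alpha$, so
$$\mathbb P(S_2<h+2/\theta)\le e^{-c\alpha}. \tag{4}$$

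Fix a unit vector $w$, and call a token *high* if its score at $w$ exceeds $h$. Consider points $u=w+v$ with $v\perp w$ and $\|v\|\le a$. Say that $u$ *serves* an example if some high good token

- has score at least $h+1/\theta$ at $u$, and
- beats every bad token at $u$ by at least $\kappa$.

Let $E_w$ be the event that one such $u$ serves all examples. Let $E'_w\supseteq E_w$ be the analogous event in which only high bad tokens must be beaten. We apply the second moment method to
$$Y=\mu\{w:E_w\text{ holds}\},$$
where $\mu$ is the uniform measure on the sphere.

**Step 1: One example.** Fix $v$. Let $j_+$ and $j_-$ be the best good and the best bad token at $w$. We prove two claims.

(a) With probability at least $(1-C\alpha^{-3/2})/m$, the point $u$ serves the example through $j_+$, which beats all bad tokens by more than $\kappa$.

(b) Fix a good token $j$ and a bad token $j'$. Condition on $\Delta=Z_j-Z_{j'}$, where $\langle\Delta,u\rangle=\kappa$ and $|\langle\Delta,w\rangle-\kappa|\le g$. With conditional probability at least $(1-o(1))p_1$, we have $(j_+,j_-)=(j,j')$ and $u$ serves the example.

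For (a), rank the tokens at $w$, and require the following:

1. At $u$, the first token beats all tokens of rank at least three by more than $\kappa$.
2. At $u$, the scores of the first two tokens differ by more than $\kappa$.
3. The second score at $w$ is at least $h+2/\theta$, and the first token has $\langle Z,v\rangle\ge-1/\theta$.

The increments $\langle Z_j,v\rangle$ are independent of the scores at $w$. If token $j$ violates the first requirement, then at $w$ both it and the second token lie within $\kappa+|\langle Z_j-Z_{\rm first},v\rangle|$ of the top. Lemma 7(iii), with $l=2$ and $t=2a$, bounds the probability of any such violation by $C\alpha^{-3/2}$. The other two requirements fail with probability $O(\alpha^{-2})$, by Lemma 7(ii), (4) and the Gaussian tail bound.

All three requirements are invariant under permutations of the tokens. Given them, the top token at $u$ is thus good with probability $1/m$. In that case $j_+$ is either the first token or, if the first is bad, the second. In both cases it serves the example as claimed.

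For (b), let $\bar Z=(Z_j+Z_{j'})/2$, which is independent of $\Delta$. The score $s=\langle\bar Z,w\rangle$ has density $2\sqrt\pi\varphi^2$. With probability $p_1\asymp\theta/k^2$, all other scores at $w$ lie below $s$. On this event, the conclusion holds unless one of the following occurs:

- $s<h+2/\theta$;
- $|\langle\bar Z,v\rangle|>1/\theta$;
- another token $t$ has a score at $w$ within $g+\kappa+|\langle Z_t-\bar Z,v\rangle|$ of $s$.

The first case contributes at most $Ck^{-2}\mathbb E[\varrho(S_2);S_2<h+2/\theta]=o(p_1)$, by Cauchy–Schwarz and (4). The second contributes $o(p_1)$ by independence. The third contributes at most $C\theta^2g/k^2=o(p_1)$, by Lemma 7(iii) with $l=1$.

**Step 2: First moment.** Fix a nonzero $\omega\perp w$. Consider the linear program
$$\min_{v\perp w}\langle\omega,v\rangle\quad\text{subject to}\quad\langle Z_{ij_+}-Z_{ij_-},w+v\rangle\ge\kappa\quad(i\le n).$$
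For $I\subseteq[n]$ with $|I|=N$, let $A_I$ be the event that the program has a unique minimizer $v$, its tight set is exactly $I$, its norm is at most $a$, and $w+v$ serves all examples. These events are disjoint and contained in $E_w$.

Choose a good and a bad token for each $i\in I$. There are $(2\lambda/(mp_1))^N$ choices. Let $\Delta_i$ be the differences of their surrogate vectors, and put $\gamma_i=\langle\Delta_i,w\rangle-\kappa$. Let $H$ be the $N\times N$ matrix whose rows are the components of the $\Delta_i$ orthogonal to $w$. Set $v=-H^{-1}\gamma$ and
$$\Gamma=\{\gamma:\|\gamma\|_\infty\le g,\ \|\gamma\|^2\le2a^2N\}.$$
We bound the probability that
$$\gamma\in\Gamma,\qquad\|v\|\le a,\qquad\omega\text{ is a positive combination of the rows of }H. \tag{5}$$

- On $\Gamma$, the density of $\gamma$ is at least $((1-o(1))/(2\sqrt\pi))^N$.
- The volume of $\Gamma$ is at least $(4\pi ea^2)^{N/2}e^{-o(1)N}$. To see this, take independent $\mathcal N(0,2a^2)$ coordinates conditioned on $[-g,g]$. Their variance is below $2a^2$. Their entropy is $\frac12\log(4\pi ea^2)-o(1)$, since $g/a\to\infty$. Apply the law of large numbers to their squares and their log-densities.
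- Given $\gamma$, the norm $\|v\|$ has the law of $\|\gamma\|/(\sqrt2|\zeta|)$. For $\gamma\in\Gamma$, it is at most $a$ with probability at least $\mathbb P(|\zeta|\ge\sqrt N)=e^{-N/2-o(1)N}$.
- Reversing the signs of $\gamma_i$ and of row $i$ of $H$ preserves $\Gamma$, $v$, Lebesgue measure and the law of $H$. Almost surely, exactly one of the $2^N$ sign choices meets the last condition in (5).

Hence (5) has probability at least $(a/2)^Ne^{-o(1)N}$. Condition on the $\Delta_i$. Apply (b) to the examples in $I$ and (a) to the others. Different choices of token pairs give disjoint events, so
$$\mathbb P(A_I)\ge\Big(\frac{2\lambda}{mp_1}\cdot\frac a2\cdot p_1\Big)^Nm^{-(n-N)}e^{-o(1)N}.$$
Since $\binom nN\ge(e\alpha)^Ne^{-o(1)N}$, equation (1) gives
$$P:=\mathbb P(E_w)\ge m^{-n}(e\alpha\lambda a)^Ne^{-o(1)N}=(m^{\varepsilon'}a)^Ne^{-o(1)N}.$$
As $\alpha\lambda a\to\infty$, it follows that for large $k$,
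$$P\ge\big((1+\alpha^{-1/8})a\big)^N\qquad\text{and}\qquad P\ge m^{-n}. \tag{6}$$

**Step 3: Distant centers.** Let $Q_l$ be the probability of $E'_w$ with $l$ examples. Claim (a), applied to a witness for the first $l$ examples, gives $Q_{l+1}\ge Q_l/(2m)$.

The event $E'_w$ depends only on the *records* at $w$, by which we mean the lists of high tokens and their vectors. Condition on these, and choose a witness $u=w+v$. Put $\xi=|\langle Z,v\rangle|$. In a given example, the probability that some other token scores above $h+1/\theta-\kappa$ at $u$ is at most
$$2k\varphi(h)\,\mathbb E\big[\xi e^{h\xi};\ \xi>1/(2\theta)\big]\le C\alpha e^{-c\alpha^{3/2}}\le\delta.$$
Therefore $P\ge(1-\delta)^nQ_n$.

Now let $w,w'$ be at angle at least $b$. Put $q=\bar\Phi(h)$, and let $q_2$ be the probability that a token is high at both. Lemma 7(iv) gives $kq_2\le\alpha e^{-c\alpha^2}$. Call an example *exceptional* if some token is high at both centers, or if more than $\sqrt k$ tokens are high at one or the other. This has probability at most $kq_2+2\alpha/\sqrt k\le\delta$.

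Consider a non-exceptional pair of records with $l$ tokens in total. The density of their joint law, relative to the product of the marginal laws, is at most
$$\frac{(1-2q+q_2)^{k-l}}{(1-q)^{2k-l}}\le\exp(4kq_2+2q\sqrt k)\le1+\delta.$$
Sum over the set of exceptional examples, and discard their constraints. This gives
$$\mathbb P(E_w\cap E_{w'})\le(1+\delta)^n\sum_l\binom nl\delta^lQ_{n-l}^2\le e^{C\delta n}P^2. \tag{7}$$

**Step 4: Nearby solutions.** Let $\mathcal B$ be the event that the cap of angular radius $2b$ about $w$ contains two solutions at angle at least $\alpha^{-1/8}a$. We show that
$$\mathbb P(\mathcal B)\le m^{-n}\alpha^{-2N}. \tag{8}$$
Take an $r$-net of the cap with at most $(C\alpha^2)^{N+1}$ points, and put $L=\lceil20N\log\alpha\rceil$. Every point of the cap is a positive multiple of some $u_0+v$, with $u_0$ in the net, $v\perp u_0$ and $\|v\|\le2r$.

Suppose $u_0+v$ is a solution. Let $I$ be the set of examples whose top token at $u_0$ is bad. For each $i\in I$, some good token $j_i$ overtakes that top token. Let $x_i$ be the gap between their scores at $u_0$, and put $x=\sum_{i\in I}x_i$. Given the scores at $u_0$ and a choice of the $j_i$, summing the overtaking inequalities gives
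$$x\le2r\sqrt{2|I|}\,\chi_N,$$
where $\chi_N^2$ is chi-squared with $N$ degrees of freedom. Since $\mathbb P(\chi_N^2\ge t)\le2^{N/2}e^{-t/4}$, this has probability at most
$$2^{N/2}\exp\Big(-\frac{x^2}{32r^2|I|}\Big)\le2^{N/2}\prod_{i\in I}e^{8-x_i/r}.$$

To sum over the $j_i$, note that
$$\mathbb E\sum_{j\ge2}e^{-(S_1-S_j)/r}=k(k-1)\int\varphi(s)\Phi(s)^{k-2}\int_0^\infty\varphi(s-t)e^{-t/r}\,dt\,ds\le C\theta r.$$
Indeed, the inner integral is at most $2r\varphi(s)$ for $s\le1/(2r)$. The remaining range contributes at most $k^2\bar\Phi(\alpha\theta/2)$.

Each example outside $I$ contributes a factor $1/m$, and $\theta rn\le N$. The probability of a solution near $u_0$ with $|I|\ge L$ is thus at most
$$m^{-n}2^{N/2}\sum_{l\ge L}(CN/l)^l\le m^{-n}\alpha^{-19N}.$$

If $\mathcal B$ occurs but this happens at no net point, then two net points at angle at least $\alpha^{-1/8}a/2$ each misclassify fewer than $L$ examples. By Lemma 7(iv) and the symmetry between symbols, both are correct on a given example with probability at most $(1-c\alpha^{-7/8})/m$. For a fixed pair of net points, the probability is therefore at most
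$$\binom n{2L}\Big(\frac{1-c\alpha^{-7/8}}m\Big)^{n-2L}\le m^{-n}\exp\big(N(C\log^2\alpha-c\alpha^{1/8})\big).$$
Union bounds over net points and pairs prove (8).

**Step 5: Second moment.** A cap of angular radius $t\le\pi/2$ has measure at most $t^N$. Suppose $E_w$ holds and $\mathcal B$ does not, and fix a normalized witness for $E_w$. Every $w'$ within angle $b$ of $w$ for which $E_{w'}$ holds then lies within angle $(1+\alpha^{-1/8})a$ of this witness. By (7) and (8),
$$\mathbb EY^2\le P\big((1+\alpha^{-1/8})a\big)^N+m^{-n}\alpha^{-2N}b^N+e^{C\delta n}P^2.$$
Since $b\le\alpha^2a$, the first two terms are each at most $P^2$, by (6). Also $\mathbb EY=P$. Cauchy–Schwarz gives $\mathbb P(Y>0)\ge\frac13e^{-C\delta n}$. Normalizing a witness divides its margins by at most $\sqrt{1+a^2}\le2$. ∎

### D.2 Proof of Proposition 4

It suffices to take $n=\lfloor(\alpha_*-\varepsilon)N\rfloor$. Set aside $D=\lfloor N/\alpha_*^2\rfloor$ coordinates. For large $k$, Lemma 8 applies to the remaining ones. On those coordinates, the variable
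$$\Psi=\min_{\|u\|=1}\Big(\sum_i(\kappa/2-M_i(u))_+^2\Big)^{1/2}$$
is a 2-Lipschitz function of the Gaussian data. It vanishes with probability at least $\frac13e^{-C\delta n}$. Gaussian concentration first gives $\mathbb E\Psi\le C\sqrt{\delta n}+C$, and then $\Psi^2\le C\delta n$ with probability tending to one.

Apply Lemma 6 to the reserved coordinates, with $d_0=1$, $X_i=1$, Gaussian keys and $\eta=C\delta\alpha_*^3$. As $N\to\infty$, its failure probability is at most $\delta$ times a fixed power of $\log k$. This is below $1/4$ for large $k$. The corrected vector has norm at most $\sqrt2$ and margins at least $\kappa/8$. Take $\kappa_0=\kappa/12$. ∎

### D.3 Proof of Proposition 5

In this proof, constants may depend on $k,\kappa,\beta$. Write $\ell=(\kappa-M)_+^2$ for the loss of one block.

Replace the blocks by their surrogates one at a time. At step $i$, let $\langle\cdot\rangle$ denote averaging over $\nu$, reweighted by the exponential factors of all blocks other than $i$. This measure is independent of block $i$. Inserting either version of the block adds $\log T$ to the statistic, where $T=\langle e^{-\beta\ell}\rangle$. By Jensen's inequality,
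$$0\le-\log T\le\beta\langle\ell\rangle.$$
The scores have bounded fourth moments when $\|W\|_F=1$, so $\mathbb E(\log T)^2\le C$. The Efron–Stein inequality gives both variance bounds.

It remains to show that the two versions of $\mathbb E\log T$ differ by $o(1)$, uniformly in $\langle\cdot\rangle$. Replacing $\log T$ by $\log\max(T,t)$ costs at most $C/\log(1/t)$. The latter function is a uniform limit of polynomials on $[0,1]$. Hence it suffices to compare $\mathbb ET^r$ for each fixed $r$. This in turn reduces to comparing
$$\mathbb E\prod_{a\le r}e^{-\beta\ell(W^a)},\qquad\text{uniformly over }W^1,\dots,W^r\in\mathcal W.$$
The product is a bounded Lipschitz function of $rk$ scores. We may approximate it uniformly by a function with three bounded derivatives.

Condition on the query $X$, and put $q^a=(W^a)^\top X$. The array of scores is a sum, over key coordinates $l$, of the independent centered arrays $(q^a_lU_{jl})_{a,j}$. Replace these one at a time by Gaussian arrays with the same covariance. A third-order Taylor expansion bounds the total error by
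$$C\sum_{a,l}\mathbb E|q^a_l|^3\le C\sum_{a,l}\|W^a_{\cdot l}\|^3\le Cd^{-1/4}.$$

The resulting conditional covariance is $\langle q^a,q^{a'}\rangle\mathbb 1\{j=j'\}$. Its mean is the covariance of the surrogate scores. Its entries have variance at most $C\|W^a(W^{a'})^\top\|_F^2\le Cd^{-1/2}$. The Gaussian expectation of a function with bounded second derivatives is Lipschitz in the covariance, which completes the comparison. Summing over the $n$ blocks gives $\mathbb EF-\mathbb EF^Z=o(n)$. ∎

### D.4 Proof of Lemma 6

We proceed in stages $l=1,\dots,L$, where $L$ is the least positive integer with $256^{-L}\eta d_0D\le\kappa^2/16$. Stage $l$ uses $D_l=\lfloor2^{-l}D\rfloor$ fresh key coordinates. Since $2^L=O(D^{1/4})$, every $D_l$ is at least $\sqrt D$. By Rosenthal's inequality and a union bound, with probability $1-o(1)$ all key pieces at all stages satisfy
$$\|U_{ij}^{(l)}\|^2\ge2D_l/3. \tag{9}$$

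Put $\kappa_l=\kappa(1+2^{-l})/2$, and let $R_l=\sum_i(\kappa_l-M_i)_+^2$ after stage $l$. We aim to maintain
$$R_l\le256^{-l}\eta d_0D. \tag{10}$$
This holds for $l=0$. Condition on the first $l-1$ stages, and assume (10) for $l-1$. Let $r_i=(\kappa_{l-1}-M_i)_+$, and let $\tau_i$ be the current best good token. On the fresh coordinates, use the weights
$$W_l=\frac2{d_0D_l}\sum_ir_iX_i\big(U^{(l)}_{i\tau_i}\big)^\top.$$
Under (9), summand $i$ raises the score of token $(i,\tau_i)$ by at least $r_i$.

Let $\xi_{ij}$ be the rest of the change in score $(i,j)$. It is a sum of independent products of two independent centered factors. Its variance is at most
$$\sigma_i^2=\frac4{d_0^2D_l}\sum_{i'}r_{i'}^2\langle X_i,X_{i'}\rangle^2.$$
Two applications of Rosenthal's inequality give $\mathbb E\xi_{ij}^4\le C\sigma_i^4$. For Gaussian keys, $\|\xi_{ij}\|_{L_q}\le Cq\sigma_i$ for all $q\ge2$, and we take $q$ of order $\log k$. In both cases,
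$$\mathbb E\max_j\xi_{ij}^4\le CB\sigma_i^4.$$
By Cauchy–Schwarz and (3), $\sum_i\sigma_i^4\le CnR_{l-1}^2/(d_0D_l)^2$.

Under (9), the new margin of example $i$ is at least $\kappa_{l-1}-2\max_j|\xi_{ij}|$. Hence
$$R_l\le\frac{16\sum_i\max_j\xi_{ij}^4}{(\kappa_{l-1}-\kappa_l)^2}.$$
The right side has conditional mean at most $CBn\,16^lR_{l-1}^2/(d_0D\kappa)^2$. By Markov's inequality, it exceeds the bound in (10) with probability at most $C16^{-l}Bn\eta/(d_0D\kappa^2)$. These probabilities are summable over $l$.

Stop at the first failure. Up to that stage, $\mathbb E\|W_l\|_F^2\le8R_{l-1}/(d_0D_l)\le C\eta\,128^{-l}$. The total squared norm therefore exceeds 1 with probability at most $C\eta$.

If no failure occurs, then $R_L\le\kappa^2/16$. Every margin is then at least $\kappa_L-\kappa/4\ge\kappa/4$. ∎
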